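# A SHORT EXISTENCE PROOF FOR DENSELY PSEUDOMONOTONE QUASI-EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorem of Ansari, Chan and Yang for the quasi-equilibrium problem (for short, QEP) with a densely pseudomonotone bifunction is revisited. As printed, the theorem is false, and two counterexamples are given. Its proof takes for granted that a segment-dense subset of the domain meets each constraint set in a segment-dense subset of that set. With this property added to the original continuity, convexity and coercivity hypotheses, a short proof is obtained from the finite-dimensional KKM lemma. Under the corresponding hypotheses, existence results for weighted quasi-variational inequalities and constrained Nash equilibrium problems follow.

## 1. INTRODUCTION

The equilibrium problem of Blum and Oettli [6] is a common framework for optimization, variational inequalities and noncooperative games. Generalized monotonicity allows one to solve it when the bifunction is continuous in its first argument only along segments; see, for example, [4, 5, 7]. For variational inequalities, Luc [14] showed that pseudomonotonicity is needed only at the points of a segment-dense set, and Aussel and Hadjisavvas [3] treated quasimonotone operators. The method of [3] was carried over to bifunctions in [4, 7].

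Ansari, Chan and Yang [1] applied Luc's idea to (QEP), in which the constraint set $B(x)$ depends on the unknown $x$. Their main result, [1, Theorem 4.1], asserts that (QEP) is solvable when, among other conditions, the fibers $B^{-1}(y)$ are open for all $y$ in a segment-dense set $U^0$. Their other existence results are deduced from it. Later theorems on (QEP), such as [2, Theorem 4.5], [8, Theorem 3.1] and [9, Theorem 5.1], concern lower semicontinuous constraint maps on finite-dimensional or compact domains and do not cover this setting. We know of no proof in this setting other than the one in [1].

The theorem cannot be proved exactly as printed, since it fails already on the interval $[0,1]$. The proof of [1, Lemma 4.1] states that $B(x)\cap U^0$ is segment-dense in $B(x)$, and this does not follow from the hypotheses. We call this property (D). It is the only hypothesis we add, and none of the original ones is strengthened.

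The argument of [1] uses two dual problems, two equivalence lemmas, six auxiliary multivalued maps and a passage to closures by nets. Ours applies the KKM lemma to one finite open cover and then moves the resulting point a short distance along a segment. This last move is the idea of Aussel and Hadjisavvas [3], and the open sets already occur in [1]. What we contribute, apart from the counterexamples, is the observation that these two ingredients give the result directly.

Section 2 fixes the notation and lists the hypotheses. Section 3 shows that (D) cannot be omitted. Section 4 contains the proof and its consequences for weighted quasi-variational inequalities and constrained games.

## 2. PRELIMINARIES AND FORMULATIONS

Throughout, $E$ is a real Hausdorff topological vector space, $U\subseteq E$ is nonempty and convex, and $U^0\subseteq U$. Given $B:U\to 2^U$ and $\psi:U\times U\to\mathbb R$, we write
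$$B^{-1}(y)=\{x\in U: y\in B(x)\},\qquad F=\{x\in U:x\in B(x)\},$$
and study the problem

$$\text{(QEP)}\qquad \text{find }\bar x\in F\text{ such that }\psi(\bar x,y)\ge 0\text{ for all }y\in B(\bar x).$$

**Definition 2.1.** [14] A subset $S$ of a convex set $C$ is *segment-dense in $C$* if every $x\in C$ lies in the closure of $[x,s]\cap S$ for some $s\in S$.

The wording in [1, 14] is "cluster point". Reading this as "accumulation point" gives a more restrictive notion. Theorem 4.1 below then remains true a fortiori, and the sets $U^0$ in Section 3 are segment-dense in $U$ in both senses.

**Definition 2.2.** [1] The bifunction $\psi$ is *densely pseudomonotone* if there is a segment-dense subset $S$ of $U$ such that
$$x,y\in S,\quad \psi(x,y)\ge 0\quad\Longrightarrow\quad \psi(y,x)\le 0 .$$

The set $S$ is allowed to differ from $U^0$.

**Definition 2.3.** A function $g:U\to\mathbb R$ is called

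(i) *hemicontinuous* if its restriction to each segment in $U$ is continuous;

(ii) *quasiconvex* if its sublevel sets are convex;

(iii) *semistrictly quasiconvex* if $g(y)<g(x)$ implies $g(z)<g(x)$ for every $z$ in the open segment $(x,y)$.

We shall use the following hypotheses.

**(H1)** The values of $B$ are nonempty and convex, $B^{-1}(y)$ is open in $U$ for each $y\in U^0$, and $F$ is closed in $U$.

**(H2)** For each $x\in U$, we have $\psi(x,x)=0$, the function $\psi(\cdot,x)$ is hemicontinuous, and the function $\psi(x,\cdot)$ is lower semicontinuous, quasiconvex and semistrictly quasiconvex.

**(H3)** $\psi$ is densely pseudomonotone.

**(H4)** There are a compact set $V\subseteq U$ and a point $\tilde y\in U$ such that $\tilde y\in B(x)$ and $\psi(x,\tilde y)<0$ whenever $x\in U\setminus V$.

In this notation, [1, Theorem 4.1] claims that (QEP) has a solution if (H1)–(H4) hold, $U^0$ is segment-dense in $U$, and $F$ and $V$ are nonempty. The further property used in its proof is the following.

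**(D)** For each $x\in U$, the set $B(x)\cap U^0$ is segment-dense in $B(x)$.

The only result we quote is the classical lemma of Knaster, Kuratowski and Mazurkiewicz.

**Theorem 2.1.** [11] *Let $C_0,\dots,C_m$ be closed subsets of the standard simplex $\Delta$ with vertices $e_0,\dots,e_m$. If $\operatorname{co}\{e_j:j\in J\}\subseteq\bigcup_{j\in J}C_j$ for every nonempty $J\subseteq\{0,\dots,m\}$, then $\bigcap_{j=0}^m C_j\neq\emptyset$.*

We use it in its familiar contrapositive form.

**Lemma 2.1.** *Let $O_0,\dots,O_m$ be relatively open subsets of $U$ that cover $U$, and let $y_0,\dots,y_m\in U$. Then there are a nonempty set $J\subseteq\{0,\dots,m\}$ and a point*
$$\hat x\in \operatorname{co}\{y_j:j\in J\}\cap\bigcap_{j\in J}O_j .$$

*Proof.* Define $p:\Delta\to U$ by $p(t)=\sum_j t_jy_j$. The closed sets $C_j=p^{-1}(U\setminus O_j)$ have empty intersection. By Theorem 2.1, some face $\operatorname{co}\{e_j:j\in J\}$ contains a point $t\notin\bigcup_{j\in J}C_j$. Take $\hat x=p(t)$. ∎

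## 3. THE DENSITY CONDITION

Both examples below satisfy every hypothesis of [1, Theorem 4.1], and in each of them (D) fails at a single point. This point lies outside $F$ in the first example and in $F$ in the second.

**Example 3.1.** Let $U=V=[0,1]$, $U^0=(0,1]$, $\psi(x,y)=x-y$ and
$$B(0)=[0,1],\qquad B(x)=(x,1]\quad(0<x<1),\qquad B(1)=\{0\}.$$
For $y\in U^0$, the fiber $B^{-1}(y)=[0,y)$ is open in $U$. Also $F=\{0\}$, so (H1) holds, and (H2)–(H4) are immediate. Since $1\in B(0)$ and $\psi(0,1)=-1$, (QEP) has no solution.

It is not enough to require that every $B(x)$ meet $U^0$.

**Example 3.2.** Let $U=\mathbb R^2$, $e=(1,0)$ and $U^0=\mathbb R^2\setminus\{te:0<t\le1\}$. A vertical line has at most one point outside $U^0$, so $U^0$ is segment-dense in $U$. Put
$$B(0)=[0,e],\qquad B(x)=\{0\}\quad(x\ne0),\qquad \psi(x,y)=\langle x-e,\,y-x\rangle .$$
Then $B^{-1}(0)=U$, the fibers over all other points of $U^0$ are empty, and $F=\{0\}$. Thus (H1) holds. Condition (H2) is clear, and (H3) follows from $\psi(x,y)+\psi(y,x)=-\|x-y\|^2$. For $\|x\|>1$ we have $\psi(x,0)=\langle e,x\rangle-\|x\|^2<0$, so (H4) holds with $\tilde y=0$ and $V$ the closed unit disc. Since $e\in B(0)$ and $\psi(0,e)=-1$, (QEP) has no solution.

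**Remark 3.1.**

(a) The map $x\mapsto x-e$ is the gradient of $\frac12\|x-e\|^2$. Hence Example 3.2, viewed as a game with one player and one objective, also contradicts Theorems 4.2 and 4.3 and Corollary 4.1 of [1] as printed.

(b) Condition (D) is automatic when $U^0=U$. It also allows fibers that are not open, which is the generality emphasized in [1, Remark 4.1(b)]. For instance, let $U=[0,1]$, $U^0=(0,1]$, $B(0)=[0,1]$ and $B(x)=(0,1]$ for $x>0$. Then (H1) and (D) hold, while $B^{-1}(0)=\{0\}$.

## 4. EXISTENCE RESULTS

**Theorem 4.1.** *If* (H1)–(H4) *and* (D) *hold, then* (QEP) *has a solution.*

*Proof.* The continuity assumptions in (H2) have the following immediate consequence.

> $(*)$ For fixed $u\in U$, each of the inequalities $\psi(z,u)>0$, $\psi(z,u)<0$ and $\psi(u,z)>0$ is preserved when $z$ moves a sufficiently short distance along a segment in $U$.

In particular, a point of a convex set $C\subseteq U$ can be moved into any segment-dense subset of $C$ while finitely many such inequalities are preserved.

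Suppose that (QEP) has no solution.

(a) *If $x,y\in U$ and $\psi(x,y)>0$, then $\psi(y,x)\le0$.*

Otherwise both values are positive. By $(*)$ we can move first $x$ and then $y$ into the set $S$ of Definition 2.2, keeping both values positive. This contradicts (H3).

(b) *For each $x\in F$ there is $y\in B(x)\setminus\{x\}$ such that $\psi(z,x)>0$ for all $z\in(x,y)$ close enough to $x$.*

As $x$ is not a solution, some $y\in B(x)$ satisfies $\psi(x,y)<0$. By $(*)$, we have $\psi(z,y)<0=\psi(z,z)$ for $z\in(x,y)$ close to $x$. Quasiconvexity forces $\psi(z,x)\ge0>\psi(z,y)$, and semistrict quasiconvexity then gives $\psi(z,x)>\psi(z,z)=0$.

(c) *The sets*
$$O(y)=B^{-1}(y)\cap\{x\in U: x\notin F\ \text{ or }\ \psi(y,x)>0\},\qquad y\in U^0,$$
*form an open cover of $U$.*

They are open by (H1) and the lower semicontinuity of $\psi(y,\cdot)$. If $x\notin F$, then $x\in O(y)$ for every $y\in B(x)\cap U^0$, and such a $y$ exists by (D). If $x\in F$, then (b) and the convexity of $B(x)$ give $z\in B(x)$ with $\psi(z,x)>0$. By $(*)$ and (D) we may take $z\in B(x)\cap U^0$, and then $x\in O(z)$.

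(d) *The contradiction.*

Cover the compact set $V$ by sets $O_j=O(y_j)$, $j=1,\dots,m$. Add the open set $O_0=U\setminus V$ and the point $y_0=\tilde y$, and take $J$ and $\hat x$ from Lemma 2.1. For each $j\in J$ we have $\hat x\in O_j$, hence $y_j\in B(\hat x)$; for $j=0$ this is (H4). Since $B(\hat x)$ is convex, $\hat x\in F$. The definition of $O(y_j)$ and (H4) now give
$$\psi(y_j,\hat x)>0\quad\text{for }j\in J\setminus\{0\},\qquad \psi(\hat x,y_0)<0\quad\text{if }0\in J .$$
By (b) and $(*)$, there is $z\in U$ with $\psi(z,\hat x)>0$ such that
$$\psi(y_j,z)>0\quad\text{for }j\in J\setminus\{0\},\qquad \psi(z,y_0)<0\quad\text{if }0\in J .$$
In view of (a), $\psi(z,y_j)\le0$ for every $j\in J$. As $\hat x\in\operatorname{co}\{y_j:j\in J\}$, quasiconvexity yields $\psi(z,\hat x)\le0$, contrary to the choice of $z$. ∎

**Remark 4.1.**

(a) Step (a) says that $\psi$ is quasimonotone on $U$. For operators, the transfer of generalized monotonicity from dense sets is studied in [13, 14]. Step (b) is the usual Minty argument for bifunctions; compare [5] and [1, Lemma 4.2]. The sets in step (c) are the sets $Q_2^{-1}(y)$ of [1], where [10] is cited for their description. The passage from $\hat x$ to $z$ in step (d) follows [3].

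(b) Hypothesis (H3) enters only through step (a), so it can be replaced by quasimonotonicity of $\psi$. Condition (D) is needed only for $x\in V$, and for $x\in V\setminus F$ it suffices that $B(x)$ meet $U^0$. The assumptions of [1] that $F\ne\emptyset$ and that $U^0$ is segment-dense in $U$ are not needed.

(c) Step (d) of the proof in [1] applies pseudomonotonicity to pairs in which only one point is known to lie in the segment-dense set, whereas [1, Definition 4.2] requires both points to lie there. The proof above uses the definition as written.

(d) A different density notion for equilibrium problems with a fixed constraint set is studied in [12].

We now turn to the applications considered in [1]. For $i=1,\dots,n$, let $K_i$ be a nonempty convex subset of a real Hausdorff topological vector space $X_i$, and put $K=\prod_iK_i$. Let maps $A_i:K\to2^{K_i}$ and $f_{ij}:K\to X_i^*$ $(j=1,\dots,\ell_i)$ and weights $W_i=(W_{ij})_j\in\mathbb R^{\ell_i}_+\setminus\{0\}$ be given. Set
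$$A(x)=\prod_{i=1}^nA_i(x),\qquad \psi_W(x,y)=\sum_{i=1}^n\sum_{j=1}^{\ell_i}W_{ij}\langle f_{ij}(x),y_i-x_i\rangle .$$
The *weighted quasi-variational inequality problem* (for short, WQVIP) is (QEP) with $U=K$, $B=A$ and $\psi=\psi_W$.

**Corollary 4.1.** *Suppose that $\psi_W(\cdot,y)$ is hemicontinuous for each $y\in K$, and that $K$, $A$ and $\psi_W$ satisfy* (H1), (H3), (H4) *and* (D) *for some $U^0\subseteq K$. Then* (WQVIP) *has a solution.*

*Proof.* The function $\psi_W(x,\cdot)$ is continuous and affine and vanishes at $x$. Hence (H2) holds and Theorem 4.1 applies. ∎

Let $\Phi_i=(\phi_{i1},\dots,\phi_{i\ell_i}):K\to\mathbb R^{\ell_i}$ be the loss of player $i$. Write $(x^i,y_i)$ for the point obtained from $x$ on replacing $x_i$ by $y_i$. A point $\bar x\in A(\bar x)$ is a *weak Pareto equilibrium* if
$$\Phi_i(\bar x)-\Phi_i(\bar x^i,y_i)\notin\operatorname{int}\mathbb R^{\ell_i}_+\qquad\text{for all } i \text{ and all } y_i\in A_i(\bar x).$$
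It is a *Pareto equilibrium* if the same holds with $\mathbb R^{\ell_i}_+\setminus\{0\}$ in place of $\operatorname{int}\mathbb R^{\ell_i}_+$.

**Corollary 4.2.** *Let each $X_i$ be normed, each $K_i$ open, and each $\phi_{ij}$ convex and Gâteaux differentiable in the variable $x_i$. If the hypotheses of Corollary 4.1 hold for $f_{ij}=D_{x_i}\phi_{ij}$, then a weak Pareto equilibrium exists. If in addition all $W_{ij}$ are positive, a Pareto equilibrium exists.*

*Proof.* Let $\bar x$ solve (WQVIP), fix $i$ and $y_i\in A_i(\bar x)$, and put $y=(\bar x^i,y_i)\in A(\bar x)$. By the gradient inequality for convex functions,
$$W_i\cdot\big(\Phi_i(\bar x)-\Phi_i(y)\big)\le-\psi_W(\bar x,y)\le0 .$$
On the other hand, $W_i\cdot v>0$ for every $v\in\operatorname{int}\mathbb R^{\ell_i}_+$. When all $W_{ij}$ are positive, the same is true for every $v\in\mathbb R^{\ell_i}_+\setminus\{0\}$. ∎

**Remark 4.2.** Besides (D), these corollaries make two assumptions that [1] does not state.

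(a) We assume hemicontinuity of $\psi_W(\cdot,y)$ for every $y$. This is the property invoked in the proof of [1, Theorem 4.2], although [1, Definition 4.4(iv)] tests the operators only in the direction of the segment.

(b) Corollary 4.2 retains (H3). In [1, Lemma 4.3] monotonicity is deduced from convexity in each argument, but this deduction fails for two players. The scalar losses $\Phi_1(x)=\Phi_2(x)=x_1x_2$ on $\mathbb R^2$ give $f(x)=(x_2,x_1)$, and $\langle f(x)-f(0),x\rangle=-2$ at $x=(1,-1)$.

## REFERENCES

1. Q. H. Ansari, W. K. Chan and X. Q. Yang, Weighted Quasi-Variational Inequalities and Constrained Nash Equilibrium Problems, *Taiwanese Journal of Mathematics*, **10(2)** (2006), 361-380.

2. D. Aussel, J. Cotrina and A. N. Iusem, An Existence Result for Quasi-Equilibrium Problems, *Journal of Convex Analysis*, **24(1)** (2017), 55-66.

3. D. Aussel and N. Hadjisavvas, On Quasimonotone Variational Inequalities, *Journal of Optimization Theory and Applications*, **121(2)** (2004), 445-450.

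4. M. Bianchi and R. Pini, Coercivity Conditions for Equilibrium Problems, *Journal of Optimization Theory and Applications*, **124(1)** (2005), 79-92.

5. M. Bianchi and S. Schaible, Generalized Monotone Bifunctions and Equilibrium Problems, *Journal of Optimization Theory and Applications*, **90(1)** (1996), 31-43.

6. E. Blum and W. Oettli, From Optimization and Variational Inequalities to Equilibrium Problems, *The Mathematics Student*, **63** (1994), 123-145.

7. M. Castellani and M. Giuli, Refinements of Existence Results for Relaxed Quasimonotone Equilibrium Problems, *Journal of Global Optimization*, **57** (2013), 1213-1227.

8. J. Cotrina, A. Hantoute and A. Svensson, *Coerciveness Condition for Quasi-Equilibrium Problems*, arXiv:1901.09116, 2019.

9. J. Cotrina and A. Svensson, *Finite Intersection Property for Bifunctions and Existence for Quasi-Equilibrium Problems*, arXiv:2002.04769, 2020.

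10. P. Q. Khanh and L. M. Luu, Some Existence Results for Vector Quasivariational Inequalities Involving Multifunctions and Applications to Traffic Equilibrium Problems, *Journal of Global Optimization*, **32** (2005), 551-568.

11. B. Knaster, C. Kuratowski and S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe, *Fundamenta Mathematicae*, **14** (1929), 132-137.

12. S. László and A. Viorel, *Densely Defined Equilibrium Problems*, arXiv:1405.2327, 2014.

13. S. László and A. Viorel, *Generalized Monotone Operators on Dense Sets*, arXiv:1310.4453, 2013.

14. D. T. Luc, Existence Results for Densely Pseudomonotone Variational Inequalities, *Journal of Mathematical Analysis and Applications*, **254** (2001), 291-308.
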